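# The Approximation Threshold of Repeated Graphical Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well Nash equilibria of infinitely repeated graphical games can be approximated under the average payoff criterion. With $d$ actions per player and payoffs in $[0,1]$, uniformly random play is a $(1-1/d)$-equilibrium. Using the recent PCP theorem for PPAD, we show that finding an $\epsilon$-equilibrium is PPAD-complete for every positive constant $\epsilon<1-1/d$, on graphs of bounded degree. Threats are easy to compute in these games. The hard step is to find any distribution over action profiles that gives each player approximately its minmax payoff. We also prove that a PCP theorem is necessary for this result, give two hardness results that do not use one, and give a linear-time algorithm for planar and other minor-free graphs.

**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms]; I.2 [Artificial Intelligence]

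**General Terms:** Algorithms, Economics, Theory

**Keywords:** graphical games, repeated games, folk theorem, PPAD

## 1. INTRODUCTION

In a graphical game [14], the players are the nodes of a graph and each payoff depends only on the actions in one neighborhood. When neighborhoods and action sets are bounded, the description of the game is linear in the number of players. For one-shot play, this locality does not make equilibria easy to find. The problem is PPAD-complete [9], and it remains so at constant accuracy [20]. With two actions, Deligkas et al. [10] showed that finding an $\epsilon$-Nash equilibrium ($\epsilon$-NE) is hard for every $\epsilon<1/2$.

Repetition appears to offer a way out. By the folk theorem, the players need not best respond in each round. It is enough that play be *enforceable*, meaning that each player's average payoff is at least its minmax payoff. Littman and Stone [16] turned this into a polynomial-time algorithm for two players, and Andersen and Conitzer [1] gave a method that succeeds on most random games with more players. Soni, Singh, and Wellman [21] brought the idea to graphical games. They observed that minmax payoffs are local, so that enforceability is a constraint satisfaction problem on the graph of the game. In their experiments the resulting algorithm, PureProp-R, took time roughly linear in the number of players.

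Existing complexity results do not say whether such an algorithm can be efficient on all bounded-degree graphs. Borgs et al. [7] proved PPAD-hardness for three-player discounted games with many actions and inverse-polynomial error. Their obstacle is the computation of threats, which takes constant time per player in our setting. Halpern et al. [13] gave a polynomial-time algorithm for constant-degree graphical games in a different model, where players are computationally bounded and use cryptography to correlate their punishments. Against correlated punishments, any correlated equilibrium is enforceable, and one can be found efficiently [18]. In the standard model the punishers randomize independently, so minmax payoffs can be higher. We know of neither a polynomial-time approximation scheme nor a hardness result for that model with bounded degree and bounded action sets.

In this paper, we (1) show that finding an $\epsilon$-NE of a repeated $d$-action graphical game of bounded degree is PPAD-complete for every constant $0<\epsilon<1-1/d$, which is tight; (2) show that the hardness holds for merely sampling from an approximately enforceable distribution; (3) reduce the repeated problem back to the problem of making almost all players of a one-shot game almost best respond; and (4) solve the repeated problem in linear time on bounded-degree minor-free graphs.

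Behind (1) and (2) is a family of win-lose games with a large gap. Every player can win with probability close to 1 against any independent play of the others. Yet it is PPAD-hard to find an action profile at which noticeably more than a $1/d$ fraction of the players win.

Results (1) and (2) use as a black box the PCP theorem for PPAD, conjectured in [5] and proved in a recent preprint [17]. Our reduction itself is unconditional, and (3) shows that some theorem of this kind is needed. Without it, we obtain hardness for logarithmic degree at inverse-polynomial accuracy, and the threshold $1-1/d$ for games whose payoffs are given by circuits.

Section 2 describes the model. Section 3 contains the lower bounds and Section 4 the algorithms.

## 2. REPEATED GRAPHICAL GAMES

### 2.1 Stage Games

A graphical game has $N$ players, each with $d\ge2$ actions, placed on an undirected graph. The neighborhood $\mathcal N^i$ consists of $i$ and the nodes adjacent to it, and has size at most $k$. The payoff $u_i(a)\in[0,1]$ depends only on the actions in $\mathcal N^i$ and is given by a table of rationals. If all payoffs are 0 or 1, we say that $i$ *wins* when $u_i(a)=1$.

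In a mixed profile $\sigma$ the players randomize independently. The *regret* of $i$ is $\max_{a_i}u_i(a_i,\sigma_{-i})-u_i(\sigma)$. We call $\sigma$ a *$(c,\delta)$-weak NE* if all but at most a $\delta$ fraction of the players have regret at most $c$. The *minmax payoff* of $i$ is
$$\nu_i=\min_{\sigma_{-i}}\max_{a_i}u_i(a_i,\sigma_{-i}).$$
A distribution $\mu$ over pure profiles, possibly correlated, is *$\epsilon$-enforceable* if $u_i(\mu)\ge\nu_i-\epsilon$ for all $i$. Every Nash equilibrium of the stage game is 0-enforceable.

### 2.2 Equilibria of the Repeated Game

As in [21], the stage game is played infinitely often and all actions are observed after each round. A player's payoff is the lower limit of its expected average stage payoff. In an $\epsilon$-NE, no player can raise this payoff by more than $\epsilon$.

A *plan* is a finite list of pure profiles, played cyclically. We identify it with the uniform distribution $\mu$ on the list. A *trigger profile* consists of a plan and, for each $i$, a mixed *attack profile* $\alpha^i$ for the other players in $\mathcal N^i$. If $i$ alone is the first to leave the plan, its neighbors play $\alpha^i$ forever. Finitely many rounds do not affect the average, so a trigger profile is an $\epsilon$-NE exactly when
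$$u_i(\mu)\ \ge\ \max_{a_i}u_i(a_i,\alpha^i)-\epsilon\qquad\text{for all }i.\tag{1}$$

Let Repeated$(d,k,\epsilon)$ be the problem of finding a trigger profile of polynomial size that satisfies (1). Here $d$, $k$ and the rational number $\epsilon>0$ are constants. Section 3.6 shows that our lower bound extends well beyond this output format.

Call a mixed profile *$Q$-discrete* if its probabilities are multiples of $1/Q$. Rounding a profile to a $Q$-discrete one changes each expected payoff by at most $kd/Q$. Hence, for any constant $\theta>0$, exhaustive search finds an attack profile with $\max_{a_i}u_i(a_i,\alpha^i)\le\nu_i+\theta$ in a constant number of arithmetic operations.

**Lemma 1** *For fixed $d,k,Q$ and any $Q$-discrete profile $\sigma$, a plan of length $Q^{k^2}$ with the same payoffs as $\sigma$ can be computed in linear time. Consequently, Repeated$(d,k,\epsilon)$ is in PPAD for all $\epsilon>0$, and is solvable in linear time for $\epsilon\ge1-1/d$.*

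**Proof** Greedily color the players with $k^2$ colors so that players in a common neighborhood have distinct colors. Write each $\sigma_i$ as a function of a uniform seed in $[Q]$. Let players of the same color share a seed, and list the profiles obtained from all $Q^{k^2}$ choices of seeds. On every neighborhood, this list has the distribution of $\sigma$.

If $\sigma$ has regret at most $\epsilon$ for every player, this plan satisfies (1) with the attack profiles taken from $\sigma$. The uniform profile has regret at most $1-1/d$. For general $\epsilon$, find an $\epsilon/2$-NE of the stage game, which is a problem in PPAD [9], and round it with $Q\ge4kd/\epsilon$. □

**Lemma 2** *In any $\epsilon$-NE of the repeated game, each player $i$ receives at least $\nu_i-\epsilon$. The same holds for normalized discounted payoffs, for averages over a finite horizon, and in the presence of public randomization.*

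**Proof** Given the public history, the next actions of the other players are independent. By best responding to them, $i$ obtains an expected payoff of at least $\nu_i$ in every round. □

### 2.3 Hard One-Shot Problems

We reduce from the following problems.

**Theorem 3 (from [20] and [17, 5])** *There are constants $c,\delta>0$ and $k_0$ such that, in two-action graphical games with neighborhoods of size at most $k_0$:*

*(a) finding a $(c,0)$-weak NE is PPAD-hard;*

*(b) finding a $(c,\delta)$-weak NE is PPAD-hard.*

Part (a) is due to Rubinstein [20]. Part (b) is the PCP theorem for PPAD. It is proved for generalized circuits in [17] and transferred to games by the reduction of [5, Theorem 2].

We call such a game a *source game*, and write $n$ for its number of players and $v_j$ for its payoffs. Its actions are 0 and 1, so a mixed profile is a point $x\in[0,1]^n$. Define $F:[0,1]^n\to[0,1]^n$ by
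$$F_j(x)=\min\{1,\max\{0,\ x_j+g_j(x)\}\},\qquad g_j(x)=v_j(1,x_{-j})-v_j(0,x_{-j}).$$

**Lemma 4** *The function $F_j$ depends only on the neighborhood of $j$. The map $F$ is $\Lambda$-Lipschitz in the maximum norm, where $\Lambda=2k_0$. The regret of $j$ at $x$ is at most $|F_j(x)-x_j|$.*

**Proof** The function $g_j$ is multilinear in at most $k_0-1$ variables and takes values in $[-1,1]$. This gives the first two claims. If $g_j\ge0$, the regret is $(1-x_j)g_j\le\min\{1-x_j,g_j\}=F_j(x)-x_j$. The case $g_j<0$ is symmetric. □

## 3. HARDNESS OF ENFORCEABLE PLAY

### 3.1 A First Reduction

Reductions for one-shot games draw their conclusions from best responses. Enforceability supplies only one lower bound on each player's average payoff. To make that bound informative, we arrange for every minmax payoff to be close to the maximum payoff.

Each player will have to predict a quantity that depends continuously on averages of many actions, and will be excused when the prediction is a close call. Independent opponents cannot make such a quantity unpredictable.

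**Theorem 5** *Finding a $1/(3N)$-enforceable plan is PPAD-hard for two-action win-lose graphical games with $k=O(\log N)$.*

**Proof** Take a source game from Theorem 3(a) and let $\tau=c/2$. For each $j\in[n]$, create players $(j,1),\dots,(j,m)$, and let $x_j$ be the fraction of them who play 1. Player $(j,r)$ wins if $|F_j(x)-r/m|\le\tau$, or if its action is the indicator of $F_j(x)>r/m$. Choose $m=O(\log n)$ so that
$$\frac1m\le\frac{\tau}{2\Lambda},\qquad 2k_0\,e^{-m\tau^2/(2\Lambda^2)}\le\frac1{3nm}.$$
Then $N=nm$, and the payoff tables have polynomial size.

Fix mixed strategies for everyone except $(j,r)$, and let $\bar x$ be the expectation of $x$ when $(j,r)$ plays 0. By Hoeffding's inequality, with probability at least $1-1/(3N)$ all coordinates read by $F_j$ are within $\tau/(2\Lambda)$ of their expectations. The player's own action moves them by at most $1/m$. On this event, $|F_j(x)-F_j(\bar x)|\le\tau$ for either action, so playing the indicator of $F_j(\bar x)>r/m$ wins. Every minmax payoff is therefore at least $1-1/(3N)$.

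In a $1/(3N)$-enforceable plan the average number of losers is at most $2/3$, so some listed profile has none. At that profile, $(j,r)$ plays 1 if $r/m<F_j(x)-\tau$ and plays 0 if $r/m>F_j(x)+\tau$. Thus $|x_j-F_j(x)|\le\tau+1/m\le c$ for every $j$, and Lemma 4 applies. □

### 3.2 The Decoding Game

To reach the threshold, we must recover a solution from a profile at which the fraction of winners barely exceeds $1/d$. We ask groups of players to spell out a codeword for a target computed using $F$. Weak agreement with that codeword places the target on a short list of candidates.

The game must now choose its input to $F$ from this list. The choice has to be continuous, or the minmax payoffs would no longer be high. We use a target with $T$ stages. In each stage the game selects, in a continuous way, the largest value among the candidates that match the earlier stages of the target. A selection that is too large uses up a candidate. Most stages therefore select approximately the target itself, which yields an approximate fixed point.

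Several ingredients are borrowed. Encoding fixed points by imitation and protecting them with codes appear in [4, 19]. Populations with concentrated averages are used in [10], and shifted grids are used to handle close comparisons in [9]. Our count of mistaken stages is akin to the learning arguments for sparse correlated equilibria in [11, 8]. There the number of candidates is limited by a sparsity requirement on the output. Here it is limited by a code built into the payoffs.

#### 3.2.1 Codes

The *agreement* of two words in $[d]^\ell$ is the fraction of positions at which they are equal. An *$\eta$-code* is a set of words with pairwise agreement at most $1/d+\eta^2/2$. We use the standard Gilbert–Varshamov and Johnson bounds.

**Lemma 6** *Let $0<\eta\le 1/2$. If $\ell\ge2\eta^{-4}\ln P$, greedy search finds an $\eta$-code with $P$ words. Any word has agreement at least $1/d+\eta$ with at most $2/\eta^2$ words of an $\eta$-code.*

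**Proof** A random word has agreement above $1/d+\eta^2/2$ with a fixed word with probability at most $e^{-\ell\eta^4/2}\le1/P$. So a code with fewer than $P$ words can be extended.

For the second claim, let $\psi(a)=\ell^{-1/2}(e_{a_r}-\mathbf 1/d)_{r\le\ell}$, where $e_1,\dots,e_d$ are the unit vectors of $\mathbb R^d$. Then $\|\psi(a)\|_2\le1$, and $\langle\psi(a),\psi(a')\rangle$ is the agreement of $a$ and $a'$ minus $1/d$. If $m$ codewords have agreement at least $1/d+\eta$ with $a$, then Cauchy–Schwarz applied to the sum of their vectors gives $(m\eta)^2\le m+m^2\eta^2/2$. Hence $m\le2/\eta^2$. □

#### 3.2.2 Players

The construction takes as input the map $F$, numbers $\eta,h\in(0,1/2]$ whose reciprocals are integers, and a number of stages $T$. It also takes a family of subsets of $[n]$ called *windows*, with repetitions allowed. The windows cover $[n]$, and each has size at most $w$.

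Two windows are *adjacent* if some $F_j$ with $j$ in one of them depends on a coordinate in the other. Let $D$ bound the number of windows within distance $T$ of any window, itself included. Set
$$S=\frac{Tw}{\eta},\qquad \tau=\frac h{4S},\qquad \rho=\eta\tau\Big(\frac h{2\Lambda}\Big)^{T},\qquad P=\Big(1+\frac1h\Big)^{Tw},$$
and take any integer
$$\ell\ \ge\ 2\rho^{-2}\eta^{-4}\ln(2DSP/\eta).\tag{2}$$

For $s\in\{0,\dots,S-1\}$, let $\Gamma_s=h(\mathbb Z+s/S)$. A *block* is a pair $B=(W,s)$ consisting of a window and a shift. Each block has $\ell$ players with action set $[d]$, so its actions form a word in $[d]^\ell$.

A *cell* of $B$ is an array $q=(q_{t,j})_{t\in[T],\,j\in W}$ with entries in $\Gamma_s\cap(-h,1]$. A block has at most $P$ cells. Assign to them distinct words $C_B(q)$ of an $\eta$-code of length $\ell$. At a pure profile, the *score* $\gamma_B(q)$ is the agreement of $C_B(q)$ with the word played by $B$.

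#### 3.2.3 Payoffs

From any array of scores we compute *inputs* $x_t\in[0,1]^n$ and *targets* $z_t\in[0,1]^n$, for $t=1,\dots,T$ in order. Write $y_+=\max\{y,0\}$. Stage $t$ has three steps.

1. **Penalties.** For each cell $q$ of each block $B=(W,s)$, let
$$\pi_{B,t}(q)=\frac1\eta\Big(\frac1d+2\eta-\gamma_B(q)\Big)_+\ +\ \frac1h\max_{t'<t,\ j\in W}\big(|q_{t',j}-z_{t',j}|-h\big)_+ .\tag{3}$$
The second term is zero when $t=1$. A cell is thus penalized for a low score and for missing an earlier target.

2. **Reports.** For $j\in W$, block $B$ reports
$$R_{B,t,j}=\max_q\big(q_{t,j}-\pi_{B,t}(q)\big)_+\ \in[0,1].$$
The report of window $W$ for $j$ is the $(\eta S)$-th largest report of its $S$ blocks.

3. **Target.** Let $x_{t,j}$ be the largest report for $j$ among the windows containing $j$. Set $z_t=F(x_t)$.

After stage $T$, the *target cell* $q_B^*$ of $B=(W,s)$ is obtained by rounding $z_{t,j}$ down to $\Gamma_s$, for every $t\in[T]$ and $j\in W$. The block is *excused* if one of these numbers $z_{t,j}$ is within $\tau$ of $\Gamma_s$.

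The $r$-th player of $B$ wins if $B$ is excused or if its action is the $r$-th symbol of $C_B(q_B^*)$. Otherwise its payoff is 0. We call this the *decoding game*. The $T$ stages are steps in the evaluation of one payoff, and have nothing to do with rounds of repeated play.

### 3.3 Minmax Payoffs

Write $z|_W$ for the array $(z_{t,j})_{t\in[T],\,j\in W}$.

**Lemma 7** *The array $z|_W$ depends only on the scores in windows within distance $T$ of $W$. If each of these scores changes by at most $\rho$, then each entry of $z|_W$ changes by at most $\tau$.*

**Proof** For $j\in W$, the number $z_{t,j}$ is determined by the stage-$t$ reports of windows adjacent to $W$. Those reports are determined by the scores and earlier targets of the same windows. By induction, $z_{t,j}$ depends only on scores within distance $t$ of $W$.

For the second claim we may therefore leave all other scores unchanged. Let $\Delta_t$ be the largest change in a coordinate of $z_t$. Absolute values, positive parts, maxima and order statistics are 1-Lipschitz in the maximum norm. Hence
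$$\Delta_t\le\Lambda\Big(\frac\rho\eta+\frac1h\max_{t'<t}\Delta_{t'}\Big).$$
Induction gives $\Delta_t\le(2\Lambda/h)^t\rho/\eta\le\tau$. □

**Lemma 8** *Every player of the decoding game has minmax payoff at least $1-\eta$.*

**Proof** Let $i$ be the $r$-th player of $B=(W,s)$, and fix $\sigma_{-i}$. Let $\bar\gamma$ be the array of expected scores when $i$ plays action 1. Let $\bar z$ be the targets computed from $\bar\gamma$, and let $\bar q$ be the resulting target cell of $B$.

At most $DSP$ scores affect $z|_W$, and each is an average of $\ell$ independent indicators. By Hoeffding's inequality and (2), all of them are within $\rho/2$ of their expectations with probability at least
$$1-2DSP\,e^{-\ell\rho^2/2}\ge1-\eta.$$
Changing the action of $i$ moves each score by at most $1/\ell\le\rho/2$. On this event, Lemma 7 shows that $z|_W$ is entrywise within $\tau$ of $\bar z|_W$, whichever action $i$ takes.

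Let $i$ play the $r$-th symbol of $C_B(\bar q)$, and suppose the event occurs. If $q_B^*=\bar q$, then $i$ wins. Otherwise, a point of $\Gamma_s$ lies between $z_{t,j}$ and $\bar z_{t,j}$ for some $t$ and some $j\in W$. Then $B$ is excused, and again $i$ wins. □

### 3.4 Recovering a Fixed Point

**Lemma 9** *Suppose that at least a $1/d+5\eta$ fraction of the players win at a pure profile. Then there are a stage $t$, a set of good windows, and a set of bad windows (possibly overlapping) such that:*

*(a) at least an $\eta$ fraction of the windows are good;*

*(b) at most a $2/(\eta^3T)$ fraction of the windows are bad;*

*(c) $|x_{t,j}-F_j(x_t)|\le2h$ whenever $j$ lies in some good window and in no bad window.*

**Proof** *Good windows.* Call a block good if $\gamma_B(q_B^*)\ge1/d+2\eta$. Call a window good if at least $\eta S$ of its blocks are good.

The grids $\Gamma_s$ are disjoint, and their union has spacing $4\tau$. Each entry of $z|_W$ therefore excuses at most one block of $W$. So at most $Tw=\eta S$ blocks of $W$ are excused.

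In a block that is neither good nor excused, the fraction of winners is $\gamma_B(q_B^*)<1/d+2\eta$. In a window that is not good, the fraction of winners is thus at most $1/d+4\eta$. All windows have the same number of players, and (a) follows.

If $B$ is good, both terms of $\pi_{B,t}(q_B^*)$ vanish for every $t$. Hence $R_{B,t,j}\ge(q_B^*)_{t,j}>z_{t,j}-h$. A good window has at least $\eta S$ such blocks, so
$$x_{t,j}>z_{t,j}-h\qquad\text{for every }t\text{ and every }j\text{ in a good window.}\tag{4}$$

*Bad windows.* Say that a block or window *overshoots* at stage $t$ if its report for some $j$ exceeds $z_{t,j}+2h$. We claim that each block $B=(W,s)$ overshoots in at most $2/\eta^2$ stages.

For each such stage $t$, choose a cell $q^t$ and a coordinate $j_t\in W$ with
$$q^t_{t,j_t}-\pi_{B,t}(q^t)>z_{t,j_t}+2h.\tag{5}$$
Since $q^t_{t,j_t}\le1$ and $z_{t,j_t}\ge0$, the penalty is less than 1. By (3),
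$$\gamma_B(q^t)>1/d+\eta,\qquad |q^t_{t',j}-z_{t',j}|<2h\quad\text{for all }t'<t,\ j\in W.\tag{6}$$
If $B$ overshoots at stages $t'<t$, then (5) for $t'$ and (6) for $t$ give
$$q^{t'}_{t',j_{t'}}\ >\ z_{t',j_{t'}}+2h\ >\ q^t_{t',j_{t'}}.$$
The chosen cells are therefore distinct. Each has score above $1/d+\eta$, so Lemma 6 proves the claim.

When a window overshoots, at least $\eta S$ of its $S$ blocks overshoot. Each window thus overshoots in at most $2/\eta^3$ stages. By averaging, there is a stage $t$ at which at most a $2/(\eta^3T)$ fraction of the windows overshoot. Call those windows bad. This gives (b).

If $j$ lies in no bad window, then $x_{t,j}\le z_{t,j}+2h$. Together with (4) and $z_t=F(x_t)$, this gives (c). □

### 3.5 The Threshold

It remains to choose the windows so that the good ones cover almost every coordinate.

**Theorem 10** *Fix $d\ge2$, $k_0$, $c,\delta>0$, and $\eta\le1/2$ with $1/\eta$ a positive integer. There are a constant $k$ and a polynomial-time map from source games with $n$ players to $d$-action win-lose graphical games with $O(n)$ players and neighborhoods of size at most $k$, such that:*

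*(a) every minmax payoff is at least $1-\eta$;*

*(b) from any pure profile at which at least a $1/d+5\eta$ fraction of the players win, a $(c,\delta)$-weak NE of the source game can be computed in polynomial time.*

**Proof** Choose $h\le\min\{c,1\}/2$ with $1/h$ an integer, and let $\xi=\sqrt{\eta\delta/2}$. For a constant $w$ depending only on $\xi$, one can construct in polynomial time a $w$-regular multigraph on $[n]$ whose nontrivial normalized eigenvalues are at most $\xi$ in absolute value [2]. By the expander mixing lemma, vertex sets $X,Y$ with no edge between them satisfy $|X||Y|\le\xi^2n^2$.

Take the $n$ neighbor sets of this graph as the windows. Any $\eta n$ or more windows then cover all but at most $\delta n/2$ coordinates. Let $T=\lceil4w/(\eta^3\delta)\rceil$.

Each coordinate lies in at most $w$ windows, so each window is adjacent to at most $w^2k_0$ windows. We may take $D=(1+w^2k_0)^T$, which depends on neither $n$ nor $\ell$. The least $\ell$ satisfying (2) is then a constant, and Lemma 6 supplies the code.

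The decoding game has $nS\ell$ players. Join two players when their windows are within distance $T$. By Lemma 7, this gives a graphical game with $k=DS\ell$. Each table has constant size, and each entry is computed by a constant number of rational operations. Part (a) is Lemma 8.

For (b), apply Lemma 9. The good windows miss at most $\delta n/2$ coordinates. The bad windows cover at most $2wn/(\eta^3T)\le\delta n/2$ coordinates. By Lemma 4, every other player of the source game has regret at most $2h\le c$ at $x_t$. We compute $x_1,\dots,x_T$ and test each one. □

**Theorem 11** *For every $d\ge2$ and $0<\epsilon<1-1/d$, there is a constant $k$ such that Repeated$(d,k,\epsilon)$ is PPAD-complete, even for win-lose games. For $\epsilon\ge1-1/d$, it is solvable in linear time for every $k$.*

**Proof** The upper bounds are in Lemma 1. For hardness, choose $\eta$ with $7\eta\le1-1/d-\epsilon$, and apply Theorem 10 to the problem of Theorem 3(b). By Lemma 2, the plan of any $\epsilon$-NE gives every player at least
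$$1-\eta-\epsilon\ \ge\ 1/d+6\eta.\tag{7}$$
Some profile in the plan has at least this fraction of winners, and Theorem 10(b) decodes it. □

### 3.6 Extensions and Connection with Other Models

The proof never uses the attack profiles. Indeed, every minmax payoff is at least $1-\eta$, so every attack profile is within $\eta$ of optimal. Nor does the proof require an explicit plan.

**Corollary 12** *Let $\epsilon<1-1/d$, and let $k$ be as in Theorem 11. Suppose a randomized algorithm runs in expected polynomial time and, on every game with parameters $d,k$, outputs a pure profile whose distribution is $\epsilon$-enforceable. Then every problem in PPAD can be solved in expected polynomial time.*

**Proof** By (7), the expected fraction of winners is at least $1/d+6\eta$. This fraction is at most 1, so it is at least $1/d+5\eta$ with probability at least $\eta$. Sample until that happens, and decode. □

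The corollary applies to algorithms that return a mixed profile, as PureProp-R does. It applies to any efficient learning process that is meant to reach enforceable average payoffs within polynomially many rounds, since we can output the play of a random round. By Lemma 2, it also applies to equilibria given by efficiently executable strategies when the horizon is polynomial, or when the discount factor $\beta$ has $1/(1-\beta)$ polynomial. In the discounted case we sample the round geometrically.

Some requirement of this sort is needed under the average payoff criterion. Otherwise the players could spend exponentially many rounds searching for a stage equilibrium, at no cost in payoff.

If we give up locality, the same threshold follows without the PCP theorem.

**Theorem 13** *For every $d\ge2$ and $0<\epsilon<1-1/d$, finding an $\epsilon$-enforceable plan is PPAD-hard for $d$-action win-lose games whose payoffs are given by Boolean circuits.*

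**Proof** Reduce from Theorem 3(a). Choose $\eta$ and $h$ as above, use the single window $[n]$, and set $T=2/\eta^3+1$. Then $w=n$ and $D=1$. Both $S$ and the right side of (2) are polynomial in $n$.

By Lemma 8 and (7), an $\epsilon$-enforceable plan contains a profile to which Lemma 9 applies. The single window must be good and not bad, so some $x_t$ is a $(c,0)$-weak NE.

It remains to evaluate payoffs in polynomial time. A cell with score at most $1/d+\eta$ has penalty at least 1 and contributes zero to every report. So it suffices to use an efficiently encodable $\eta$-code for which the other cells can be listed efficiently. Standard concatenation provides one.

Let $\kappa=Tn$, and choose a prime $p=O(n)$ larger than both $32\kappa/\eta^4$ and $1+1/h$. Regard a cell as a polynomial of degree less than $\kappa$ over $\mathbb F_p$. Encode each of its $p$ values with an $(\eta/2)$-code of length $O(\log p)$, which Lemma 6 finds in polynomial time. Distinct cells have agreement at most $\kappa/p+1/d+\eta^2/8\le1/d+\eta^2/2$.

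If a word has agreement above $1/d+\eta$ with a codeword, then at least $\eta p/2$ of its $p$ segments have agreement at least $1/d+\eta/2$. For each segment, list the at most $8/\eta^2$ field elements that reach this agreement. This gives at most $8p/\eta^2$ points in $\mathbb F_p^2$.

Given at most $m$ points, the Guruswami–Sudan algorithm [12] lists in polynomial time all polynomials of degree less than $\kappa$ that pass through more than $\sqrt{\kappa m}$ of them. This suffices, because $\eta p/2>\sqrt{8\kappa p/\eta^2}$.

Finally, repeat each codeword until (2) holds. Pairwise agreements are unchanged. A cell with score above $1/d+\eta$ has such agreement in at least one repetition, so decoding the repetitions separately finds it. □

## 4. WHEN REPETITION HELPS

Repetition does give an algorithm one freedom. It may neglect a few players in each round, provided that no player is neglected often. We first use this to prove a converse to Theorem 10.

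**Theorem 14** *For all $d,k$ and $0<\epsilon<1$, there are constants $c,\delta>0$ such that Repeated$(d,k,\epsilon)$ is solvable in polynomial time with an oracle for $(c,\delta)$-weak NE of one-shot games with the same $d$ and $k$.*

**Proof** Let $\theta=\epsilon/7$, $K=\lceil k/\theta\rceil$ and $L=\lceil1/\theta\rceil$. Set $c=\theta$ and $\delta=\theta K^{-L}$. Compute attack profiles with values $\hat\nu_i=\max_{a_i}u_i(a_i,\alpha^i)\le\nu_i+\theta$.

Given positive weights $\lambda_i$ that sum to 1, we first find a pure profile $a$ with
$$\sum_i\lambda_i\,(u_i(a)-\hat\nu_i)\ge-5\theta.\tag{8}$$
To *freeze* a player is to fix its action arbitrarily. Freeze every $i$ that has a neighbor of weight greater than $K\lambda_i$. These players have total weight at most $k/K\le\theta$. Give each player the level $\lfloor\log_K\lambda_i\rfloor$, and also freeze the lightest residue class of levels modulo $L$. That class has weight at most $\theta$.

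Adjacent unfrozen players differ in level by at most 1. Within a connected component of unfrozen players, weights therefore differ by a factor of at most $K^L$. Call the oracle on each component, with the frozen actions substituted into the payoffs. The exceptional players have total weight at most $\delta K^L=\theta$. Every other unfrozen player has regret at most $\theta$, and so receives at least $\nu_i-\theta$.

The resulting mixed profile satisfies (8) in expectation. Fixing one action at a time by conditional expectations gives $a$.

Now start from uniform weights and repeat this step $M=\lceil\theta^{-2}\ln(2N)\rceil$ times. After each step, multiply $\lambda_i$ by $1-\theta(u_i(a)-\hat\nu_i)$ and renormalize. By the multiplicative weights bound [3, Theorem 2.1], for every $i$ the average of $u_i(a)-\hat\nu_i$ over the $M$ profiles is at least
$$-5\theta-\theta-\frac{\ln N}{\theta M}\ \ge\ -\epsilon.$$
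These profiles form a plan that satisfies (1). □

Thus PPAD-hardness of Repeated$(2,k,\epsilon)$, for any constants $k$ and $\epsilon$, implies Theorem 3(b) under Turing reductions.

On graphs that split into small pieces, no oracle is needed. The next result uses the shifting method of Baker [6]. It covers the trees, rings and grids considered in [21].

**Theorem 15** *Fix $d,k,\epsilon>0$ and a graph $H$. On graphs with no $H$ minor, Repeated$(d,k,\epsilon)$ can be solved with $O(N)$ arithmetic operations, using a plan of constant length.*

**Proof** A *chop* of width $L$ with offset $o$ runs breadth-first search in each current component. It then deletes the edges between levels $m$ and $m+1$ for all $m\equiv o\pmod L$. Klein, Plotkin, and Rao [15] showed that there is a constant $r=r(H)$ with the following property. After $r$ chops with any offsets, vertices in a common component are at distance $O_H(L)$ in the original graph. Since the degree is bounded, these components have bounded size.

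Take $L=\lceil3kr/\epsilon\rceil$, and run through all $L^r$ sequences of offsets. For each sequence, freeze the endpoints of the deleted edges. Each edge is deleted for at most an $r/L$ fraction of the sequences, so each player is frozen for at most an $\epsilon/3$ fraction.

An unfrozen player has its whole neighborhood in its own component. Let $Q=\lceil6kd/\epsilon\rceil$. By Nash's theorem and rounding, each component has a $Q$-discrete profile in which all unfrozen players have regret at most $\epsilon/3$. Exhaustive search finds one in constant time.

Apply Lemma 1 to the combined profile for each sequence, and concatenate the resulting plans, which have equal length. Each player receives at least $\nu_i-2\epsilon/3$. Attack profiles with values at most $\nu_i+\epsilon/3$ now give (1). □

## 5. CONCLUSION

The folk theorem turns equilibrium computation in a repeated graphical game into a system of local payoff constraints. On bounded-degree minor-free graphs, these constraints can be met to any fixed accuracy in linear time. On general bounded-degree graphs, the PCP theorem for PPAD and our reduction show that no constant improvement over random play is possible unless PPAD is tractable. This holds even though threats are easy to compute and play along the equilibrium path may be correlated arbitrarily.

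The degree in our construction is a very large constant, and the best achievable error for a given small degree remains open. Our lower bound also relies on public monitoring, which keeps the punishers' actions independent given what the deviator has seen. If players observe only their neighbors, they may be able to correlate privately, and our results do not determine the complexity of that model.

## 6. REFERENCES

[1] G. Andersen and V. Conitzer. Fast equilibrium computation for infinitely repeated games. In *AAAI*, 2013.

[2] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*, Chapter 21. Cambridge University Press, 2009.

[3] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[4] Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.

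[5] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? In *ITCS*, 2016. arXiv:1504.02411.

[6] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1), 1994.

[7] C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, and C. Papadimitriou. The myth of the folk theorem. *Games and Economic Behavior*, 70(1), 2010.

[8] F. Chen, C. Daskalakis, G. Farina, N. Golowich, and C. Platanos. On the computation of sparse equilibria in normal-form games. arXiv:2612.12219, 2026.

[9] C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1), 2009.

[10] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Tight inapproximability for graphical games. In *AAAI*, 2023. arXiv:2209.15151.

[11] D. Foster, N. Golowich, and S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. In *ICML*, 2023.

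[12] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6), 1999.

[13] J. Halpern, R. Pass, and L. Seeman. The truth behind the myth of the folk theorem. *Games and Economic Behavior*, 117, 2019. arXiv:1312.1017.

[14] M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. In *UAI*, 2001.

[15] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.

[16] M. Littman and P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 39, 2005.

[17] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, September 2026.

[18] C. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3), 2008.

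[19] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

[20] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 47(3), 2018.

[21] V. Soni, S. Singh, and M. P. Wellman. Constraint satisfaction algorithms for graphical games. In *AAMAS*, 2007.
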